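\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\sP{{\mathscr P}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf McKean--Vlasov equations with oblique subgradients:\\ a short proof of existence and uniqueness under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Hu and Yuan state a weak existence theorem and a strong well-posedness theorem for McKean--Vlasov multivalued equations with oblique subgradients. We show that both are false as stated, and give short proofs of corrected versions. For a Lipschitz, uniformly elliptic oblique matrix, we obtain weak solutions when the coefficients are continuous, the drift grows at most linearly, the diffusion coefficient grows at most like a square root, and the convex function satisfies a uniformity condition. The square root is the optimal power. The uniformity condition holds for every bounded domain with nonempty interior. If the coefficients are also Lipschitz and the matrix is $C^2_b$ and independent of the law, there is a unique strong solution with bounded second moments. Both proofs rest on one test function and use no Skorohod problem. We also give a counterexample to the dynamic programming principle of the same paper.
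\end{abstract}

\section{Introduction}

Multivalued stochastic differential equations
\[
\dif x(t)+\partial\Pi(x(t))\dif t\ni f(x(t))\dif t+g(x(t))\dif B(t)
\]
describe diffusions constrained by a convex function $\Pi$. Tanaka \cite{T} treated reflection in a convex set, and C\'epa \cite{C} treated maximal monotone operators. Oblique reflection was studied by Lions and Sznitman \cite{LS} and by Dupuis and Ishii \cite{DI}.

Gassous, R\u a\c scanu and Rotenstein \cite{GRR} replaced $\partial\Pi(x)$ by the oblique subgradients $H(x)\partial\Pi(x)$, where $H$ is a $C_b^2$ field of positive definite matrices. They first solve a deterministic Skorohod problem, by penalization for smooth inputs and then by a second limit for continuous inputs. The stochastic equation is treated afterwards.

For coefficients that depend on the law, reflected equations are studied in \cite{AR} for convex domains, in \cite{HST} for bounded smooth domains, and in \cite{WYZ} for oblique reflection in time-dependent domains. Wu, Hu and Yuan \cite{WHY} consider
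\begin{equation}\label{eq}
\begin{cases}
\dif x(t)+H(x(t),\mu_t)\partial\Pi(x(t))\dif t\ni f(x(t),\mu_t)\dif t+g(x(t),\mu_t)\dif B(t),\quad t\in[0,T],\\
x(0)=x_0,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $x(t)$ and $H$ is symmetric, uniformly elliptic and Lipschitz. Their Theorem 3.2 asserts weak existence when $f,g$ have linear growth. Their Theorem 3.3 asserts strong existence and uniqueness when $f,g$ are Lipschitz and $H$ does not depend on the law. Their argument uses C\'epa's Skorohod problem, a tightness theorem from another paper, and several propositions of \cite{GRR}.

These two statements cannot be proved at full strength, because they are false. Our contributions are the following.
\begin{itemize}
\item With Lipschitz $f,g$ and a smooth $H=H(x)$, Eq.~\eqref{eq} may have no solution (Example \ref{ex1}) or two strong solutions (Example \ref{ex2}).
\item We prove weak existence for continuous $f,g$ such that $|f|+|g|^2$ has linear growth, under a uniformity condition (A0) on $\Pi$ (Theorem \ref{weak}). Condition (A0) is weaker than the hypothesis on $\Pi$ in \cite{GRR}. If the domain of $\Pi$ is bounded with nonempty interior, this is the whole of \cite[Theorem 3.2]{WHY} for continuous coefficients.
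\item If in addition $f,g$ are Lipschitz and $H=H(x)$ is $C^2_b$, we prove that there is a unique strong solution with bounded second moments (Theorem \ref{strong}).
\item We disprove the dynamic programming principle of \cite{WHY}. When the controlled equation is solvable, a version with deterministic times and random initial states has a proof of a few lines.
\end{itemize}
Example \ref{ex1} shows that our growth exponent for $g$ cannot be raised. We do not know whether the uniformity in (A0), or the second derivatives of $H$, are necessary.

The simplification comes from one function $\psi$, a mollified minimum of quadratics. It is uniformly small, yet its derivative along an oblique subgradient $Hu$ is at least $|u|$, up to a term of linear growth. Along an implicit Euler scheme its increments telescope. This gives the moment bound, the variation bound and tightness from a single inequality, and only one limit is taken. The same function gives uniqueness.

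Several ingredients are borrowed. Test functions that increase along the reflection field, and their use as exponential weights, come from \cite{LS,DI}. Testing monotonicity against an interior ball is the device of \cite{T,C}. For $H=I$ the implicit scheme is standard; see \cite{LN}. Exponential moments on short intervals are used for McKean--Vlasov uniqueness in \cite{E,HHL}. What we add is the construction of $\psi$ for oblique subgradients and the way it handles the dependence of $H$ on the law.

Section 2 fixes notation, Section 3 contains the theorems and examples, and Section 4 concerns control. Constants $C$ may change from line to line. They depend on the data, and a subscript records any further dependence.

\section{Notations, subdifferential operators}

\subsection{Notations}

Filtrations satisfy the usual conditions, and $B$ is a $d$-dimensional Brownian motion. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\dif|k|$ for the variation measure of a path $k$. For closed $D\subset\mR^m$, the space $\sP_2(D)$ of probability measures on $D$ with finite second moment carries the Wasserstein distance $W_2$. The class $C_b^2$ consists of the $C^2$ functions that are bounded together with their first two derivatives.

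\subsection{Subdifferential operators}

Let $\Pi:\mR^m\to[0,\infty]$ be convex and lower semicontinuous, with $\Pi(0)=0$. Its subdifferential
\[
\partial\Pi(q)=\{w:\la w,v-q\ra+\Pi(q)\le\Pi(v)\text{ for all }v\}
\]
is monotone. Let $D$ be the closure of $\{\Pi<\infty\}$, and put $D_r=\{p:\bar B(p,r)\subset D\}$ for $r>0$. The set $D_r$ is closed, and $\partial\Pi$ is nonempty at each of its points. We use the following condition.
\begin{itemize}
\item[(A0)] (i) For some $r_0>0$, $D_{r_0}\neq\emptyset$ and $\sup_{x\in D}\dist(x,D_{r_0})<\infty$.

(ii) For every $r>0$, $|w|\le C_r(1+|q|)$ whenever $q\in D_r$ and $w\in\partial\Pi(q)$.
\end{itemize}
It holds whenever $D$ is bounded with nonempty interior, since $\partial\Pi$ is bounded on compact subsets of the interior. It holds when $D$ satisfies (i) and $\Pi$ agrees on $D$ with a convex function on $\mR^m$ of at most quadratic growth. It also follows from hypothesis (9) of \cite{GRR}, which requires (i), a closed domain, and $|\Pi(x)-\Pi(y)|\le L+L|x-y|$ on $D$.

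If $x\in D$ and $p\in D_{r_0}$, then $x+(r/r_0)(p-x)\in D_r$ for $r\le r_0$, by convexity. Hence (i) gives
\begin{equation}\label{dense}
\dist(x,D_r)\le Cr\qquad(x\in D,\ 0<r\le r_0).
\end{equation}

We call $(x,u,h)\in D\times\mR^m\times[0,\infty)$ \emph{admissible} if
\begin{equation}\label{adm}
\la x-q,u-hw\ra\ge0\qquad\text{whenever }w\in\partial\Pi(q).
\end{equation}
By monotonicity, this is the case if $u\in h\,\partial\Pi(x)$.

\subsection{Strong and weak solutions of Eq.~\eqref{eq}}

\begin{defn}
Let $x_0\in D$. A \emph{solution} is a pair $(x,k)$ of continuous adapted processes with the following properties. The process $x$ takes values in $D$ and $\sup_t\mE|x(t)|^2<\infty$. The process $k$ has finite variation and $k(0)=0$. Almost surely,
\[
x(t)+\int_0^tH(x(s),\mu_s)\dif k(s)=x_0+\int_0^tf(x(s),\mu_s)\dif s+\int_0^tg(x(s),\mu_s)\dif B(s),
\]
and, for all continuous paths $y$ and all $s\le t$,
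\begin{equation}\label{vi}
\int_s^t\la y(r)-x(r),\dif k(r)\ra+\int_s^t\Pi(x(r))\dif r\le\int_s^t\Pi(y(r))\dif r .
\end{equation}
The solution is \emph{strong} if the filtered space and $B$ are prescribed, and \emph{weak} if they may be chosen.
\end{defn}

This is the notion of \cite{WHY}, with a bound on the second moments made explicit. Our nonexistence example does not use that bound.

We need two consequences of \eqref{vi}. First, $y\equiv q$ gives $\la x-q,\dif k-w\,\dif t\ra\ge0$ for $w\in\partial\Pi(q)$. Put $\dif\sigma=\dif t+\dif|k|$ and let $(q,w)$ run through a countable dense subset of the graph. We obtain that
\begin{equation}\label{adm2}
(x,\ \dif k/\dif\sigma,\ \dif t/\dif\sigma)\quad\text{is admissible $\sigma$-almost everywhere.}
\end{equation}
Second, $y\equiv0$ shows that $\int_0^T\Pi(x)\dif t<\infty$. Testing each of two solutions against the other therefore gives
\begin{equation}\label{mon}
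\la x-x',\dif k-\dif k'\ra\ge0 .
\end{equation}

\section{Main results}

The following assumptions concern $x,y\in D$ and $\mu,\nu\in\sP_2(D)$. Conditions (A1) and (A2) are those of \cite{WHY}, and (G) replaces their linear growth condition.
\begin{itemize}
\item[(G)] $f$ and $g$ are continuous, and $|f(x,\mu)|+|g(x,\mu)|^2\le L(1+|x|+W_2(\mu,\delta_0))$.
\item[(A1)] $|f(x,\mu)-f(y,\nu)|+|g(x,\mu)-g(y,\nu)|\le L(|x-y|+W_2(\mu,\nu))$.
\item[(A2)] $H(x,\mu)$ is symmetric, $a_HI\le H(x,\mu)\le b_HI$ with $a_H>0$, and
\[
|H(x,\mu)-H(y,\nu)|\le L(|x-y|+W_2(\mu,\nu)).
\]
\end{itemize}
If $D$ is bounded, (G) holds for all continuous coefficients of linear growth.

\begin{lem}\label{test}
Assume {\rm(A0)} and {\rm(A2)}. There is $\delta>0$ with the following property. For every $\varepsilon>0$ and $\nu\in\sP_2(D)$ there is $\psi\in C^\infty(\mR^m)$ such that $0\le\psi\le\varepsilon$ and $|\nabla\psi|+|\nabla^2\psi|\le C_\varepsilon$ on $D$, and
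\begin{equation}\label{key}
\la\nabla\psi(x),H(y,\mu)u\ra\ge|u|-C_\varepsilon h(1+|x|)
\end{equation}
whenever $(x,u,h)$ is admissible, $y\in D$, $|y-x|\le\delta$ and $W_2(\mu,\nu)\le\delta$. The constant $C_\varepsilon$ does not depend on $\nu$.
\end{lem}

\begin{proof}
For $0<r\le r_0/4$, put $A_p=H(p,\nu)^{-1}$ and
\[
\varphi(v)=\min_{p\in D_{4r}}\frac1{2r}\la A_p(v-p),v-p\ra .
\]
Every minimizer $p$ satisfies $|v-p|\le(b_H/a_H)^{1/2}\dist(v,D_{4r})$, so $\varphi$ is locally Lipschitz. If $\dist(v,D)\le r$, then \eqref{dense} gives $|v-p|\le Cr$ and $0\le\varphi(v)\le Cr$. Wherever $\varphi$ is differentiable we have $\nabla\varphi(v)=A_p(v-p)/r$, because the minimizing quadratic touches $\varphi$ from above.

Take such a point $v$ with $|v-x|\le r$. Set $q=p+3ru/|u|$, or $q=p$ if $u=0$. Then $q\in D_r$ and $|x-q|\le Cr$. By \eqref{adm} and (A0)(ii),
\[
\la v-p,u\ra=\la v-x,u\ra+\la x-q,u\ra+3r|u|\ge2r|u|-C_rh(1+|x|).
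\]
Since $|A_pH(y,\mu)-I|\le C(r+\delta)$ and $|v-p|\le Cr$, it follows that
\[
\la\nabla\varphi(v),H(y,\mu)u\ra\ge\big(2-C_0(r+\delta)\big)|u|-C_rh(1+|x|),
\]
where $C_0$ does not depend on $r$, $\delta$ or $\nu$.

Choose $\delta=1/(2C_0)$, and then $r\le\delta$ so small that $\varphi\le\varepsilon$ within distance $r$ of $D$. Let $\psi$ be the convolution of $\varphi$ with a smooth probability density supported in $\bar B(0,r)$. The bounds on $\psi$ and its derivatives follow from the bound on $\varphi$. The last inequality holds for almost every $v\in\bar B(x,r)$, and averaging it gives \eqref{key}.
\end{proof}

The next lemma applies $\psi$ to one implicit step.

\begin{lem}\label{step}
In the setting of Lemma \ref{test}, let $x\in D$, $z\in\mR^m$, $h>0$ and $W_2(\mu,\nu)\le\delta$. Suppose that
\[
x'+H(x,\mu)u=x+z,\qquad u\in h\,\partial\Pi(x').
\]
Then, with $e=|z|+h(1+|x|)$,
\begin{equation}\label{one}
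\tfrac12|u|\le\psi(x)-\psi(x')+\la\nabla\psi(x),z\ra+C_\varepsilon\big(e\wedge e^2+h(1+|x|)\big).
\end{equation}
\end{lem}

\begin{proof}
Write $H=H(x,\mu)$. For $r\le r_0$, choose $q\in D_r$ with $|x-q|\le Cr$, and $w\in\partial\Pi(q)$. Insert
\[
x'-q=(x-q+z-hHw)-H(u-hw)
\]
into $\la x'-q,u-hw\ra\ge0$. This gives $a_H|u-hw|\le|x-q+z-hHw|$, and hence
\begin{equation}\label{crude}
|u|+|x'-x|\le Cr+C_re .
\end{equation}
So for every $\eta\in(0,\delta]$ there is $e_0\in(0,1]$ such that $e\le e_0$ implies $|u|+|x'-x|\le\eta$. For such $e$, Taylor's formula on $[x,x']\subset D$ and \eqref{key} at $x'$ give
\begin{align*}
\psi(x')-\psi(x)&\le\la\nabla\psi(x),z\ra-\la\nabla\psi(x'),Hu\ra+C_\varepsilon(|z|^2+|u|^2)\\
&\le\la\nabla\psi(x),z\ra-|u|+C_\varepsilon\big(e^2+\eta|u|+h(1+|x|)\big).
\end{align*}
The last constant does not depend on $\eta$. Fixing $\eta$ with $C_\varepsilon\eta\le1/2$, we get \eqref{one} for $e\le e_0$.

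If $e>e_0$, use \eqref{crude} with $r=r_0$. Each of $|u|$, $\psi(x')$ and $|\la\nabla\psi(x),z\ra|$ is then at most $C_\varepsilon e$, and $e\le(e\wedge e^2)/e_0$. So \eqref{one} holds with a larger constant.
\end{proof}

\begin{thm}\label{weak}
Assume {\rm(A0)}, {\rm(A2)} and {\rm(G)}. Then Eq.~\eqref{eq} has a weak solution for every $x_0\in D$.
\end{thm}

\begin{proof}
Let $h=T/n$ and $\xi_j=B((j+1)h)-B(jh)$. Given $x_j$, let $\mu_j$ be its law and let $f_j,g_j,H_j$ be the coefficients at $(x_j,\mu_j)$. Put $z_j=hf_j+g_j\xi_j$, and let $x_{j+1}$ be the unique minimizer of
\[
v\mapsto h\Pi(v)+\tfrac12\la H_j^{-1}(v-x_j-z_j),v-x_j-z_j\ra .
\]
The optimality condition reads
\begin{equation}\label{scheme}
x_{j+1}+H_ju_j=x_j+z_j,\qquad u_j\in h\,\partial\Pi(x_{j+1}).
\end{equation}
The minimizer is continuous in $(H_j,x_j+z_j)$, so the scheme is adapted. By \eqref{crude}, all its moments are finite. For $i\le j$, set
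\[
S_{ij}=\sum_{i\le l<j}|u_l|+\max_{i\le l\le j}|x_l-x_i|,\qquad
\Lambda_{ij}=h\sum_{i\le l<j}(1+\|x_l\|_4).
\]
Call the block $[i,j]$ \emph{slow} if $W_2(\mu_l,\mu_i)\le\delta$ for $i\le l<j$. No constant below depends on $n$.

\medskip\noindent\emph{Step 1: one estimate on slow blocks.}
Let $\lambda_l=1+|x_l|+\|x_l\|_2$. By (G), the number $e$ of Lemma \ref{step} is at most $Ch\lambda_l+|g_l\xi_l|$ at step $l$. Since $(a+b)\wedge(a+b)^2\le2a+4b^2$ for $a,b\ge0$, we have $e\wedge e^2\le C\lambda_l(h+|\xi_l|^2)$. Sum \eqref{one} over a slow block, with $\nu=\mu_i$. The values of $\psi$ telescope, so
\[
\tfrac12\sum_{i\le l<j}|u_l|\le\varepsilon+\sum_{i\le l<j}\la\nabla\psi(x_l),g_l\xi_l\ra+C_\varepsilon\sum_{i\le l<j}\lambda_l(h+|\xi_l|^2).
\]
The last sum has $L^4$ norm at most $C\Lambda_{ij}$. By the Burkholder--Davis--Gundy and Minkowski inequalities, the maximal partial sums of $g_l\xi_l$ and of $\la\nabla\psi(x_l),g_l\xi_l\ra$ have $L^4$ norm at most
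\[
C_\varepsilon\Big(\sum_{i\le l<j}\|g_l\xi_l\|_4^2\Big)^{1/2}\le C_\varepsilon\Lambda_{ij}^{1/2}.
\]
Use \eqref{scheme} to bound $|x_l-x_i|$, and replace $\varepsilon$ by a fixed multiple of itself. For every slow block and every $\varepsilon>0$, we obtain
\begin{equation}\label{main}
\|(S_{ij}-\varepsilon)^+\|_4\le C_\varepsilon\big(\Lambda_{ij}^{1/2}+\Lambda_{ij}\big).
\end{equation}

\medskip\noindent\emph{Step 2: moments and tightness.}
Take $\varepsilon=\delta/2$ in \eqref{main}. There is $\Lambda_*>0$ such that every slow block with $\Lambda_{ij}\le\Lambda_*$ satisfies $W_2(\mu_j,\mu_i)\le\|S_{ij}\|_4\le\delta$, and then $[i,j+1]$ is slow too. By induction, $[i,j]$ is slow whenever $\Lambda_{i,j-1}\le\Lambda_*$.

Cut $[0,j]$ into consecutive blocks, ending each one as soon as its $\Lambda$ exceeds $\Lambda_*$ or the index $j$ is reached. There are at most $1+\Lambda_{0j}/\Lambda_*$ blocks. Each is slow, and so satisfies $\|S\|_4\le C(1+\Lambda)$. Adding these bounds gives
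\[
\|S_{0j}\|_4\le C(1+\Lambda_{0j})\le C+Ch\sum_{l<j}\|S_{0l}\|_4 .
\]
The discrete Gronwall lemma yields $\|S_{0n}\|_4\le C$.

In particular $\Lambda_{ij}\le C(j-i)h$. For small $\theta$, every block with $(j-i)h\le2\theta$ is therefore slow, and \eqref{main} gives $P(S_{ij}>2\varepsilon)\le C_\varepsilon\theta^2$. Define
\[
x^n(t)=x_j,\qquad k^n(t)=\sum_{l<j}u_l\qquad\text{for }jh\le t<(j+1)h,
\]
and let $\mu^n_t$ be the law of $x^n(t)$. Cover $[0,T]$ by $\lceil T/\theta\rceil$ intervals of length $\theta$. For $h\le\theta$, a union bound shows that the modulus of continuity of $(x^n,k^n)$ at scale $\theta$ exceeds $6\varepsilon$ with probability at most $C_\varepsilon\theta$. Hence $(x^n,k^n)$ is tight in the Skorohod space, and its limit points are continuous \cite[Theorem 15.5]{B}.

\medskip\noindent\emph{Step 3: the limit.}
Pass to a subsequence and apply Skorohod's representation theorem to $(x^n,k^n,B,S_{0n})$. On a new space, almost surely, $(x^n,k^n,B^n)\to(x,k,B)$ uniformly and the variations of $k^n$ stay bounded. Independence of the future increments of $B^n$ from the past survives in the limit. So $B$ is a Brownian motion for the filtration generated by $(x,k,B)$.

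The $L^4$ bound gives $\mE\sup_t|x^n(t)-x(t)|^2\to0$. Thus $\mu^n_t\to\mu_t$ in $W_2$ uniformly in $t$, and $t\mapsto\mu_t$ is continuous. By continuity, the coefficients along $(x^n,\mu^n)$ converge uniformly, almost surely. At grid times, \eqref{scheme} says
\[
x^n(t)+\int_{(0,t]}H(x^n(s-),\mu^n_{s-})\dif k^n(s)=x_0+\int_0^tf(x^n,\mu^n)\dif s+\int_0^tg(x^n,\mu^n)\dif B^n .
\]
The Stieltjes integrals converge by the Helly--Bray theorem. For the last integral we use \cite[Theorem 2.2]{KP}: if $G^n$ is c\`adl\`ag and adapted to a filtration for which $B^n$ is Brownian, and $(G^n,B^n)\to(G,B)$ uniformly in probability, then $\int G^n\dif B^n\to\int G\,\dif B$ uniformly in probability. So $(x,k)$ satisfies the integral equation.

Finally, let $y$ be continuous, and let $y_l$ be its mean over the cell $[lh,(l+1)h]$. By \eqref{scheme} and Jensen's inequality,
\[
\la y_l-x_{l+1},u_l\ra+h\Pi(x_{l+1})\le h\Pi(y_l)\le\int_{lh}^{(l+1)h}\Pi(y(r))\dif r .
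\]
Sum over the cells contained in $[s,t]$ and let $n\to\infty$. As $\Pi$ is nonnegative and lower semicontinuous, the Helly--Bray theorem and Fatou's lemma give \eqref{vi}.
\end{proof}

\begin{thm}\label{strong}
Assume {\rm(A0)}, {\rm(A1)}, {\rm(A2)} and {\rm(G)}, and let $H\in C_b^2$ be independent of $\mu$. Then for every $x_0\in D$, Eq.~\eqref{eq} has a unique strong solution with bounded second moments.
\end{thm}

\begin{proof}
Let $(x,k)$ and $(x',k')$ be solutions with the same filtration and Brownian motion. Constants may now depend on their second moments, and $N$ denotes various continuous local martingales. Take $\psi$ from Lemma \ref{test} with $\varepsilon=1$ and any $\nu$. Since $H$ does not depend on $\mu$, \eqref{adm2} and \eqref{key} give
\begin{equation}\label{keyc}
\la\nabla\psi(x),H(x)\dif k\ra\ge\dif|k|-C(1+|x|)\dif t,
\end{equation}
and likewise for $(x',k')$.

\medskip\noindent\emph{Step 1: an exponential moment.}
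Let $U=(1+|x|^2)^{1/2}+b_H\psi(x)$. By \eqref{keyc}, the second summand absorbs the $\dif k$ term of the first. It\^o's formula and (G) therefore give $\dif U\le C_1U\dif t+\dif N$ and $\dif\la N\ra\le C_1U\dif t$. Hence $\exp(e^{-2C_1t}U(t))$ is a supermartingale. The same holds for $x'$, so for some $c>0$,
\begin{equation}\label{expm}
\sup_t\mE e^{c\lambda(t)}<\infty,\qquad\text{where }\lambda=1+|x|+|x'| .
\end{equation}

\medskip\noindent\emph{Step 2: pathwise uniqueness.}
Put $\Delta=x-x'$, $W(t)=W_2(\mu_t,\mu'_t)$ and
\[
Z=\la Q(x,x')\Delta,\Delta\ra,\qquad Q(x,x')=e^{K(\psi(x)+\psi(x'))}H(x)^{-1}.
\]
Then $Z$ is comparable to $|\Delta|^2$, and the first two derivatives of $Q$ are bounded on $D\times D$. Consider the terms of $\dif Z$ that contain $\dif k$ or $\dif k'$, divided by the exponential factor. By \eqref{keyc} and $|H(x)^{-1}H(x')-I|\le C|\Delta|$, they are at most
\[
-2\la\Delta,\dif k-\dif k'\ra+(C-K/b_H)|\Delta|^2(\dif|k|+\dif|k'|)+CK\lambda|\Delta|^2\dif t,
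\]
with $C$ independent of $K$. Fix $K\ge Cb_H$. By \eqref{mon}, the first two terms are then nonpositive.

By (A1) and (G), the remaining drift of $Z$ is at most
\[
C\big(\lambda|\Delta|^2+\lambda^{1/2}|\Delta|(|\Delta|+W)+(|\Delta|+W)^2\big)\le C(\lambda Z+W^2),
\]
and $\dif\la Z\ra\le C(\lambda Z^2+ZW^2)\dif t$. Consequently
\[
\dif(Z^2)\le C_2(\lambda Z^2+W^4)\dif t+\dif N .
\]
Suppose that $\Delta(s)=0$ almost surely, and put $R(t)=\exp(C_2\int_s^t\lambda\,\dif r)$. Localization and Fatou's lemma give $\mE[Z(t)^2/R(t)]\le C_2\int_s^tW^4\dif r$. By \eqref{expm} and Jensen's inequality in time, $\mE R(t)\le C$ for $t\le s+c/C_2$. For such $t$, the Cauchy--Schwarz inequality yields
\[
W(t)^4\le\big(\mE|\Delta(t)|^2\big)^2\le C\,\mE[R(t)]\,\mE[Z(t)^2/R(t)]\le C\int_s^tW^4\dif r .
\]
Gronwall's lemma gives $W=0$, and hence $\Delta=0$, on this interval. Finitely many repetitions give $x=x'$ on $[0,T]$. Then $k=k'$, because $H$ is invertible.

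\medskip\noindent\emph{Step 3: strong existence.}
We use the Gy\"ongy--Krylov criterion \cite[Lemma 1.1]{GK}: random elements of a Polish space converge in probability if every pair of subsequences has a further subsequence whose joint law converges to a law on the diagonal. Apply Step 3 of the preceding proof jointly to two subsequences of $(x^n,k^n)$ driven by the same $B$. The limits are solutions with a common filtration and Brownian motion, so they coincide. Thus $(x^n,k^n)$ converges in probability on the given space. Its limit is adapted and, jointly with $B$, has the law of the weak solution. It is therefore a strong solution.
\end{proof}

We now show that Theorems 3.2 and 3.3 of \cite{WHY} fail as stated. In the examples, $m=2$, $d=1$, $x=(y,z)$ and
\[
H(x)=\begin{pmatrix}2&-\rho(x)\\-\rho(x)&2\end{pmatrix},
\]
where $|\rho|\le1$ and $\rho$ is smooth with bounded derivatives. Thus $I\le H\le3I$, and $H$ and $H^{-1}$ are Lipschitz. The coefficients $f,g$ are globally Lipschitz and vanish at $(0,\delta_0)$, as required in \cite{WHY}.

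\begin{exa}[No solution]\label{ex1}
Oblique reflection in an unbounded domain is known to be able to cause explosion \cite{MMW,MV}. We use this mechanism, with a Lyapunov function of the kind used in \cite{MMW}.

(a) Fix $\beta\in(1/2,1]$. Let $\Pi$ be $0$ on $\mR\times[-1,1]$ and $+\infty$ elsewhere, so that (A0) holds. Take
\[
\rho=\sin(\pi z/2),\qquad f=0,\qquad g=(0,|y|\wedge|y|^\beta),\qquad x_0=(y_0,0),\quad y_0\ge2 .
\]
Suppose that a solution exists. By \eqref{adm2}, $\dif k=(0,z)\dif|k|$ and $\dif|k|$ is carried by $\{|z|=1\}$. Thus $\dif y=\dif|k|$ and $\dif z=y^\beta\dif B-2z\,\dif|k|$. The process $Y=4y+z^2$ satisfies $8\le Y\le5y$ and
\[
\dif Y=y^{2\beta}\dif t+2zy^\beta\dif B .
\]
With $\gamma=2\beta-1\in(0,1]$, the drift of $Y^{-\gamma}$ is
\[
-\gamma\Big(\frac yY\Big)^{\gamma+1}\Big(1-\frac{2(\gamma+1)z^2}{Y}\Big)\le-\frac\gamma{50}.
\]
So $Y^{-\gamma}+\gamma t/50$ is a positive supermartingale, and $\gamma T/50\le(4y_0)^{-\gamma}$. For any $T>0$, this is false when $y_0$ is large. Hence the exponent $1/2$ that (G) allows for $g$ is optimal.

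(b) The failure also occurs with a finite smooth $\Pi$. Take $\Pi=z^4/4$, $\rho=z(1+z^2)^{-1/2}$, $f=0$, $g=(0,y)$ and the same $x_0$. Now $\dif k=\nabla\Pi\,\dif t$, so
\[
\dif y=z^4(1+z^2)^{-1/2}\dif t,\qquad\dif z=-2z^3\dif t+y\,\dif B .
\]
Put $R=(y+z^2)^{1/2}$ and $Y=3y+R$, so that $3y_0\le Y\le4R^2$. The diffusion coefficient of $Y$ is at most $Y$ in absolute value. Its drift is at least
\[
\frac{z^4}R+\frac{y^3}{2R^3}\ge\frac{R^3}{16}\ge\frac{Y^{3/2}}{128},
\]
because one of $y,z^2$ is at least $R^2/2$. For large $y_0$, the drift of $Y^{-1/2}$ is therefore at most $-\frac1{256}+\frac38Y^{-1/2}\le-\frac1{512}$. The contradiction follows as in (a).
\end{exa}

\begin{exa}[Two strong solutions]\label{ex2}
Scheutzow \cite{S} showed that locally Lipschitz McKean--Vlasov equations can have several solutions. The oblique term can produce the same effect. Take
\[
\Pi=\frac{z^2}2,\quad\rho=\tanh y,\quad f=\Big(\int y\,\dif\mu,\ \frac{5z}2\Big),\quad g=(0,z),\quad x_0=(0,1).
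\]
Eq.~\eqref{eq} gives $z=e^{B}$ and
\[
\dot y=e^{B}\tanh y+\mE y,\qquad y(0)=0 .
\]
One solution is $y=0$. To construct another, let $a\ge0$ be a bounded Borel function on $[0,T]$. Let $y^a\ge0$ solve $\dot y=e^B\tanh y+a$ with $y(0)=0$, and put $\Gamma a(t)=\mE y^a(t)$. The map $\Gamma$ preserves order, and
\begin{equation}\label{gam}
\Gamma a(t)\le\int_0^t(e^{T/2}+a(s))\dif s,\qquad\frac{\dif}{\dif t}\sinh y^a\ge e^B\sinh y^a+a .
\end{equation}
Let $a_0(t)=2t^{-3}e^{-1/t^2}$ on $(0,t_1]$, and $a_0=0$ elsewhere. For $t\le t_1$ we have $\int_0^{t/2}a_0=e^{-4/t^2}$, so
\[
\sinh y^{a_0}(t)\ge\exp\Big(-\frac4{t^2}+\int_{t/2}^te^{B(s)}\dif s\Big).
\]
Hence $y^{a_0}(t)\ge1/2$ if $B\ge\log(8/t^3)$ throughout $[t/2,t]$. This happens when $B(t/2)\ge1+\log(8/t^3)$ and $B$ stays above $B(t/2)-1$ until time $t$. For small $t$, that event has probability at least $\exp(-Ct^{-1}\log^2t)$. Since $t^{-1}\log^2t=o(t^{-2})$, we get $\Gamma a_0\ge a_0$ when $t_1$ is small.

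The iterates $\Gamma^na_0$ therefore increase. They are uniformly bounded by \eqref{gam} and Gronwall's lemma. By continuous dependence and monotone convergence, their limit $a\ge a_0$ satisfies $\Gamma a=a$. So $(y^a,e^B)$ is a second strong solution. Both solutions have bounded moments of every order, and their laws differ.
\end{exa}

\begin{rem}
The examples correspond to two steps in \cite{WHY}. Equation (3.5) there treats the frozen matrix $H^{-1/2}$ as constant, and omits its jumps at the grid times. The uniqueness proof there omits the term $W_2(\mu_t,\mu'_t)$, which has no pathwise bound in terms of $|x(t)-x'(t)|$.
\end{rem}

\section{Stochastic principle of optimality}

Section 4 of \cite{WHY} concerns the system
\begin{equation}\label{ctl}
\dif x+H(t)\partial\Pi(x)\dif t\ni f(x,\mu_t,u(t))\dif t+g(x,\mu_t,u(t))\dif B,\qquad x(s)=\xi .
\end{equation}
Controls $u$ are progressively measurable processes with values in a separable metric space. The matrix $H(t)$ is symmetric and positive definite. We take it to be $C^1$, since the proofs in \cite{WHY} differentiate it. With $x^{s,\xi,u}$ the solution, the cost is
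\[
J(s,\xi;u)=\mE\Big[\int_s^Tb(x^{s,\xi,u}(t),u(t))\dif t+\alpha(x^{s,\xi,u}(T))\Big].
\]
The functions $f,g,b,\alpha$ are Borel, Lipschitz in the state and the law uniformly in the control, and zero at $(0,\delta_0)$. For a point $x_0$, let $V(s,x_0)=\inf_uJ(s,x_0;u)$. The last theorem of \cite{WHY} asserts that
\begin{equation}\label{dpp}
V(s,x_0)=\inf_u\mE\Big[\int_s^\tau b(x^{s,x_0,u}(t),u(t))\dif t+V(\tau,x^{s,x_0,u}(\tau))\Big].
\end{equation}
The right side restarts the system from a point mass, and so loses the law at time $\tau$.

\begin{exa}
Take a single control, $x=(y,z)$, $\Pi=0$, $H=I$, $b=0$, $\alpha=z$ and
\[
f=\Big(0,\Big(\int y^2\dif\mu\Big)^{1/2}\Big),\qquad g=(y,0).
\]
The first coordinate is a geometric Brownian motion, so $V(s,(y,z))=z+2|y|(e^{(T-s)/2}-1)$. For $s=0$ and $x_0=(1,0)$, identity \eqref{dpp} becomes
\[
e^{T/2}-1=(e^{\tau/2}-1)+(e^{(T-\tau)/2}-1).
\]
The two sides differ by $(e^{\tau/2}-1)(e^{(T-\tau)/2}-1)$, which is positive for $0<\tau<T$.
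\end{exa}

The usual remedy is to restart from the law, or from the random variable itself; see Pham and Wei \cite{PW}. For a random initial state $\xi$, define the number $\mathcal V(\tau,\xi)=\inf_vJ(\tau,\xi;v)$. The standard concatenation argument then applies, without penalization.

\begin{thm}
Under the assumptions of this section, suppose that \eqref{ctl} has a solution from $(s,x_0)$ for every control, as the definition of $V$ requires. Then, for every deterministic $\tau\in[s,T]$,
\[
V(s,x_0)=\inf_u\Big\{\mE\int_s^\tau b(x^{s,x_0,u}(t),u(t))\dif t+\mathcal V(\tau,x^{s,x_0,u}(\tau))\Big\}.
\]
\end{thm}

\begin{proof}
Solutions of \eqref{ctl} are unique on every time interval. Indeed, let $\Delta$ be the difference of two of them. It\^o's formula for $\la H(t)^{-1}\Delta,\Delta\ra$, together with \eqref{mon} and $W_2(\mu_t,\mu_t')^2\le\mE|\Delta(t)|^2$, gives $\mE|\Delta(t)|^2\le C\int_s^t\mE|\Delta|^2\dif r$.

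Let $u\oplus v$ equal $u$ before $\tau$ and $v$ afterwards. By uniqueness, $x^{s,x_0,u\oplus v}$ agrees with $x^{s,x_0,u}$ up to $\tau$. After $\tau$ it is the solution started from $x^{s,x_0,u}(\tau)$ with control $v$. Hence
\[
J(s,x_0;u\oplus v)=\mE\int_s^\tau b(x^{s,x_0,u}(t),u(t))\dif t+J(\tau,x^{s,x_0,u}(\tau);v).
\]
Every control has the form $u\oplus v$. Take the infimum over $v$, and then over $u$.
\end{proof}

\end{document}
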